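# How Far Threshold-Based Exclusive Batching Is from Optimal under a KV-Cache Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold-based exclusive batching admits new large language model (LLM) requests whenever $k$ of its $N$ slots fall idle. We ask how much any other exclusive-batching schedule can gain under the same KV-cache budget. We use a saturated fluid model with linear iteration costs, first-come-first-served admission, no eviction, and continuous output lengths of finite variance. Schedules are compared by their fixed overhead per request.

Let $\mu_L$ be the mean prompt length and $c$ the ratio of prefill overhead to decode overhead. We construct workloads on which bursts of prefills beat **every** pair $(k,N)$ by a factor approaching 2. We prove that no workload allows more when $\mu_L\ge 12c$, and that the factor never exceeds $\min\{3,\,2+c/\mu_L\}$. For exponential outputs, a jointly tuned threshold is exactly optimal among all schedules. For linear hazard rates, we find the optimal overhead up to $o(\sqrt c)$ as $c\to0$. In that limit the best threshold depends on prompt length, and a slightly increasing hazard *lowers* it when prompts are shorter than outputs.

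## 1 Introduction

Exclusive batching (EB) alternates between prefilling new requests and decoding active ones. Every prefill phase and every decode step carries a fixed overhead. A scheduler wants to spread both overheads over many requests, but the key-value (KV) cache limits how many it can hold.

Zhang et al. (2026) study the rule EB$(k,N)$, which refills a batch of $N$ slots when $k$ are idle. They pose the problem of maximizing throughput over $(k,N)$ subject to a memory constraint, and approximate it in two steps. The first chooses $\theta=k/N$ without regard to memory. The second chooses the largest $N$ that fits.

This leaves two possible sources of improvement. The parameters could be tuned together, or the threshold could be replaced by a schedule with arbitrary refill times and sizes. The second is harder to assess because a request's memory grows as it runs. A prefill needs free memory, whereas efficient decoding needs full memory. We show that an irregular schedule can use this growth to obtain both, and we bound what it can gain.

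Our contributions, all in the fluid model of Section 3.1, are as follows.

- **A worst-case factor.** Some workloads allow the fixed overhead of the best threshold rule to be nearly halved. When $\mu_L\ge12c$, no schedule does better than halving it on any workload (Theorem 3.1).
- **The cost of decoupling.** Choosing $\theta$ before considering memory can lose an unbounded factor (Proposition 3.2).
- **An exact lower bound under constant hazard.** For exponential outputs, no schedule beats the best threshold rule. We give the optimal value and batch size (Theorem 3.3).
- **A matching asymptotic bound beyond constant hazard.** Under a Fourier condition that holds for linear hazards, we find the optimal overhead and threshold as $c\to0$ (Theorem 3.4 and Corollary 3.5).

## 2 Related Work

**Exclusive batching.** The closest work is Zhang et al. (2026), from which we take the timing model, the threshold family and the memory-constrained problem. Their analysis optimizes within that family and gives no bound on other EB schedules. Pang et al. (2025) use a Lagrangian rule to decide when to insert a prefill. Lin et al. (2026) obtain asymptotically optimal controls for prefill–decode contention in large GPU clusters.

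**KV-constrained scheduling.** Nie et al. (2026) study stability under a KV-cache limit. Feng et al. (2026) stagger admissions to use memory efficiently. Ao et al. (2026) show that greedy admission can synchronize requests and lose almost half of the throughput through eviction. Their model has no prefill cost, and evenly spread admission is the remedy. In our example, evenly spread admission loses and synchronization recovers the factor two.

**Maintenance and inventory.** Assaf and Shanthikumar (1987) prove that a control limit is optimal for group repair of machines, an analogue of refilling slots without memory growth. Anily (1991) and Gallego et al. (1996) give factor-two guarantees for equal order sizes and intervals in a shared warehouse, where stock only decreases between orders. Our elementary bound (6) is in the same spirit. Removing its extra term, which comes from memory growth, requires a further argument. The square-root balance in Theorem 3.4 is that of the economic order quantity (Harris, 1913); what we add is a lower bound over all schedules.

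## 3 Limits of Exclusive Batching under a Memory Budget

### 3.1 Problem Formulation

**System model.** An infinite backlog of i.i.d. requests is admitted in arrival order. A request has prompt length $L$, with mean $\mu_L\in(0,\infty)$, and an independent output length $O$. We assume throughout that $\mathbb E O^2<\infty$ and that $S(t)=\Pr(O>t)$ is continuous, starts at $S(0)=1$, and is strictly decreasing while positive.

Time $t$ counts decode steps and is treated as continuous. All active requests advance together, and none is evicted. A request of age $t$ holds $L+t$ tokens of cache until it finishes. Its expected footprint and memory–time area are

$$
K(t)=(\mu_L+t)S(t),\qquad I=\int_0^\infty K(t)\,dt=\mu_L\mu_O+\tfrac12\mathbb E O^2,
$$

where $\mu_O=\mathbb EO$. We set $K(t)=0$ for $t<0$.

A *schedule* admits real masses $a_i>0$ at increasing times $t_i$. Its fluid memory use is

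$$
X(t)=\sum_i a_iK(t-t_i),
$$

which must not exceed the capacity $C$. On a fixed horizon, this formula describes the random system up to $o(C)$, even if admission times are chosen adaptively (Lemma A.3).

**Timing model.** A prefill phase costs $\alpha_p$ plus $\beta_p$ per prompt token. A decode step costs $\alpha_d$ plus $\beta_d$ per active request. Put $c=\alpha_p/\alpha_d>0$.

A *cyclic* schedule repeats every $H$ steps, with $m$ refills of total mass $A$ in each cycle. Define its *overhead* by

$$
\Omega=\frac{cm+H}{A}\,\sup_t X(t). \tag{1}
$$

This is unchanged when all masses are scaled. Scaling them so that the peak equals $C$ gives the throughput

$$
\mathrm{TP}=\left[\beta_p\mu_L+\beta_d\mu_O+\frac{\alpha_d\Omega}{C}\right]^{-1}. \tag{2}
$$

Thus scheduling affects only $\Omega$. A ratio of overheads bounds the corresponding throughput gain, and equals it when per-token costs vanish.

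Let $\Omega^*$ be the infimum of (1) over cyclic schedules. Non-cyclic schedules cannot do better (Lemma A.1).

**Threshold rules.** In steady state, EB$(k,N)$ admits mass $k$ every $T$ steps, where

$$
\frac kN=\theta(T):=\Big[\sum_{j\ge0}S(jT)\Big]^{-1}.
$$

Its peak memory is $kP(T)$, with

$$
P(T)=\sup_{s\ge0}\sum_{j\ge0}K(s+jT).
$$

Every $T>0$ up to the end of the support of $O$ arises from a threshold, and larger $T$ are of no benefit. The best threshold rule therefore has overhead

$$
\Omega_{\rm thr}=\min_{T>0}\,(c+T)P(T). \tag{3}
$$

The minimum exists because $P$ is lower semicontinuous and $P(T)\ge\max\{\mu_L,I/T\}$. Problem (3) is the steady-state fluid form of the joint problem of Zhang et al.

### 3.2 The Worst-Case Gain

**Theorem 3.1 (Factor Two).** *Let $\mathcal R(\mu_L,c)$ be the supremum of $\Omega_{\rm thr}/\Omega^*$ over the output distributions of Section 3.1. For all $\mu_L,c>0$,*

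$$
2\le\mathcal R(\mu_L,c)\le\min\left\{3,\ 2+\frac c{\mu_L}\right\}.
$$

*If $\mu_L\ge12c$, then $\mathcal R(\mu_L,c)=2$.* (Proof in Appendix B.)

The lower bound on $\mathcal R$ comes from the following example.

**Proposition 3.2 (Bursts Beat Every Threshold).** *Fix $\mu_L,c>0$. There is a sequence of bounded output distributions along which*

$$
\limsup\Omega^*\le2c\mu_L,\qquad \liminf\Omega_{\rm thr}\ge4c\mu_L.
$$

*For each of them, every fluid trajectory of EB$(k,N)$ converges to its steady state. If $\theta$ is chosen to maximize steady-state throughput at fixed $N$, and $N$ is then fitted to memory, the resulting overhead tends to infinity.* (Proof in Appendix C.)

In the example almost all outputs are very short, and the rest have a tail close to $1/t$. The schedule runs many prefills in quick succession. Each finds the cache almost empty, since short requests have left and long ones are still small.

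The schedule then decodes without admitting. The long requests grow until they fill the cache. The $1/t$ tail keeps it full, because departures offset the growth of the survivors. A threshold rule must instead divide the cache between new prompts and old requests at every refill.

Some outputs in this example are shorter than one step. Multiplying $L$, $O$ and $c$ by a common large factor makes such outputs rare, without changing $\mu_L/c$ or any ratio of overheads.

### 3.3 Exact Optimum under Constant Hazard

For the base model of Zhang et al., irregular schedules gain nothing. Define

$$
\psi(x)=\max_{s\ge0}(x+s)e^{-s}=\begin{cases}e^{x-1},&x\le1,\\ x,&x\ge1.\end{cases}
$$

**Theorem 3.3 (Optimality under Constant Hazard).** *Let $O$ be exponential. For $\theta\in(0,1)$, put*

$$
\zeta=-\ln(1-\theta),\qquad y=\frac{\mu_L}{\mu_O}+\frac{(1-\theta)\zeta}{\theta}.
$$

*Then, for all $\mu_L,\mu_O,c>0$,*

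$$
\Omega^*=\Omega_{\rm thr}=\min_{0<\theta<1}\frac{\mu_O(c+\mu_O\zeta)\,\psi(y)}{\theta}. \tag{4}
$$

*At threshold $\theta$, the largest batch size whose fluid steady state fits in memory is $N=C/(\mu_O\psi(y))$.* (Proof in Appendix D.)

To leading order in $C$, Proposition 3.3 of Zhang et al. prescribes $N=C/(\mu_Oy)$. The two formulas agree when $y\ge1$. When $y<1$, memory keeps rising after a refill, and their batch size exceeds capacity by the factor $e^{y-1}/y$.

### 3.4 Beyond Constant Hazard

For a fixed workload and small $c$, we can again match the lower bound.

**Theorem 3.4 (Square-Root Law).** *Suppose that $O$ has a density and that $\widehat K(\omega)=\int_0^\infty K(t)e^{-i\omega t}dt$ has no real zero. As $c\to0$ with the workload fixed, both $\Omega^*$ and $\Omega_{\rm thr}$ equal*

$$
I+\sqrt{2c\mu_LI}+o(\sqrt c).
$$

*Any threshold $\theta^*$ that is optimal in (3) satisfies*

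$$
\theta^*\sim\sqrt{\frac{2c}{\mu_O}\left(1+\frac{\mathbb EO^2}{2\mu_L\mu_O}\right)}. \tag{5}
$$

(Proof in Appendix E.)

**Corollary 3.5 (Linear Hazard).** *Theorem 3.4 applies to every hazard rate $p_0+\eta t$ with $p_0>0$ and $\eta\ge0$. As $\eta\to0$,*

$$
\lim_{c\to0}\frac{(\theta^*)^2}{2c}=p_0+\frac1{\mu_L}+\frac{\eta}{p_0^2}\left(p_0-\frac1{\mu_L}\right)+O(\eta^2).
$$

(Proof in Appendix E.3.)

Zhang et al. find that an increasing hazard raises the threshold when $N$ is fixed. When memory is fixed and $c$ is small, the first-order correction is negative for $\mu_L<1/p_0$.

## 4 Evaluation of the Formulas

We run no experiments, but the formulas can be evaluated at the three pairs of synthetic mean lengths used by Zhang et al. Take exponential outputs and let $c\to0$.

Their base threshold satisfies $\theta_0\sim\sqrt{2c/\mu_O}$, so (5) gives $\theta^*/\theta_0\to\rho=\sqrt{1+\mu_O/\mu_L}$. By (13) below, using $\theta_0$ multiplies the excess overhead $\Omega-I$ by $(\rho+1/\rho)/2$.

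| Workload | $\mu_L$ | $\mu_O$ | $\theta^*/\theta_0$ | Excess-overhead ratio |
|---|---|---|---|---|
| Decode-heavy | 128 | 1024 | 3.00 | 1.667 |
| Balanced | 512 | 512 | 1.41 | 1.061 |
| Prefill-heavy | 1024 | 128 | 1.06 | 1.002 |

The excess is itself of order $\sqrt c$, so the throughput gain in this limit is small even when the threshold triples.

## 5 Conclusion

In the fluid model, the room for improving threshold-based EB depends on the output distribution. A jointly tuned threshold is optimal for exponential outputs, and optimal through order $\sqrt c$ for linear hazards. Over all distributions of Section 3.1, the worst-case factor is exactly two when $\mu_L\ge12c$. For shorter prompts we leave its value open between $2$ and $\min\{3,2+c/\mu_L\}$. Reordering, eviction, mixed batching and finite-capacity safety margins lie outside these bounds.

---

In the appendices, $\ell=\mu_L$, and $\langle\cdot\rangle$ denotes a time average over one cycle.

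## A Properties of the Fluid Model

### A.1 Cyclic Schedules Suffice

**Lemma A.1.** *Every schedule with $0\le t_1<t_2<\cdots$ and $X\le C$ satisfies*

$$
\liminf_{m\to\infty}\frac{C(cm+t_m)}{a_1+\dots+a_m}\ge\Omega^*.
$$

*Proof.* Choose $h>0$ with $S(h)\ge1/2$. Since $K\ge\ell/2$ on $[0,h]$, an interval of length $h$ admits mass at most $2C/\ell$.

Repeat the first $m$ refills with period $t_m+B$, where $B>h$. At any time, the latest copy uses at most $C$. Earlier copies have ages at least $B$, so together they use at most $\varepsilon_BC$, where

$$
\varepsilon_B=\frac2\ell\sum_{j\ge0}\big(\ell+B+(j+1)h\big)S(B+jh).
$$

Hence $\Omega^*\le(1+\varepsilon_B)C(cm+t_m+B)/(a_1+\dots+a_m)$. Finite variance gives $\varepsilon_B\to0$. Let $m\to\infty$ and then $B\to\infty$. ∎

### A.2 Convergence of Threshold Rules

**Lemma A.2.** *Suppose that $O$ is supported on $[0,D]$, with density between constants $f_0>0$ and $f_1$ there. From any initial state, the refill gaps of fluid EB$(k,N)$ tend to the $T\le D$ with $\theta(T)=k/N$. Its peak memory per gap tends to $kP(T)$.*

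*Proof.* The case $k=N$ is immediate, so let $k<N$. Active mass decreases continuously, so every refill after the first has size $k$. Gaps are at most $D$. An interval of length $D/2$ contains at most $N/(kS(D/2))$ refills. Thus there is an integer $R$ such that, for all large $j$,

$$
\sum_{i=1}^R S(t_j-t_{j-i})=\frac Nk-1=\sum_{i=1}^RS(iT).
$$

Put $d_j=t_j-jT$. Subtracting the two sums gives $\sum_{i=1}^Rw_{ji}(d_j-d_{j-i})=0$, with $0\le w_{ji}\le f_1$ and $w_{j1}\ge f_0$. So $d_j$ is a convex combination of its $R$ predecessors, with weight at least $\kappa=f_0/(Rf_1)$ on $d_{j-1}$.

The usual contraction argument for averaging now applies. If $d_{j-R+1},\dots,d_j\in[u,v]$, induction gives

$$
u+\kappa^i(d_j-u)\le d_{j+i}\le v-\kappa^i(v-d_j).
$$

The next $R$ terms therefore lie in a subinterval of length $(1-\kappa^R)(v-u)$, and $d_j$ converges. The memory claim follows from uniform continuity of $K$ on $[0,\infty)$. ∎

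### A.3 Relation to the Random System

Under first-come-first-served admission, the times elapsed since admission are nonincreasing in arrival order. The next lemma is uniform over all such lists of ages, so it covers adaptive schedulers.

**Lemma A.3.** *Fix $B,H<\infty$. Almost surely, as $C\to\infty$,*

$$
\sum_{i=1}^n\Big[(L_i+x_i)\mathbf 1\{O_i>x_i\}-K(x_i)\Big]=o(C),
$$

*uniformly over $n\le BC$ and $H\ge x_1\ge\dots\ge x_n\ge0$.*

*Proof.* Partition $[0,H]$ into finitely many cells. For ages in a cell with endpoints $u<v$, the footprint lies between $(L_i+u)\mathbf 1\{O_i>v\}$ and $(L_i+v)\mathbf 1\{O_i>u\}$. For a fine enough partition, both bounds have means within $\varepsilon$ of $K$ throughout the cell.

The indices whose ages lie in one cell are consecutive. By the strong law of large numbers, centered sums of either bound are $o(C)$ uniformly over intervals of indices in $[1,BC]$. The total error is thus at most $\varepsilon BC+o(C)$. Let $\varepsilon\to0$. ∎

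## B Proof of Theorem 3.1: Factor Two

The bound $\mathcal R\ge2$ follows from Proposition 3.2. For the upper bounds, we start from an arbitrary cyclic schedule and choose a period $T$.

### B.1 Normalization and Elementary Bounds

Rescale time, lengths and $c$ by a common factor so that the mean gap is one. This preserves $\ell/c$ and all ratios of overheads. Rescale masses so that the mean refill size is one. Then $H=m=A$. Writing $C=\sup X$, the schedule has overhead $C(c+1)$.

Since $\langle X\rangle=I$ and some $a_i\ge1$, we have $I\le C$ and $\sup K\le C$. For $t\ge T$, monotonicity of $S$ gives

$$
\int_{t-T}^tK\ge T(\ell+t-T/2)S(t)=TK(t)-\tfrac12T^2S(t).
$$

Sum this over $t=s+jT$, $j\ge1$, and use $T\sum_{j\ge1}S(s+jT)\le\mu_O\le I/\ell$. We obtain

$$
\sum_{j\ge0}K(s+jT)\le K(s)+\frac IT+\frac T2\sum_{j\ge1}S(s+jT)\le C\left(1+\frac1T+\frac1{2\ell}\right). \tag{6}
$$

Taking $T=c$ gives

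$$
\Omega_{\rm thr}\le C(2c+2+c/\ell)\le(2+c/\ell)\,C(c+1).
$$

The same integral inequality gives $K(t)\le2\int_{t-1}^tK$ for $t\ge1$. Hence $P(1)\le\sup K+2I\le3C$, which proves the factor three.

### B.2 Counting Overlapping Refills

To remove the term $1/(2\ell)$ in (6), we count the older requests that are present at each refill. For $x\ge0$, define

$$
W(x)=\frac1m\sum_{i=1}^m\ \sum_{j\le i}a_ia_j\mathbf 1\{t_i-t_j\le x\},
$$

where $j$ ranges over earlier cycles as well. Note that $W(0)=m^{-1}\sum_{i=1}^m a_i^2\ge1$. Averaging $X(t_i+s)\le C$ with weights $a_i/m$ gives, for every $s\ge0$,

$$
C\ge\int_{[0,\infty)}K(s+x)\,dW(x)=\mathbb E\int_{[0,O-s)}(\ell+s+x)\,dW(x). \tag{7}
$$

The measure $dW$ includes its atom $W(0)$, and the inner integral is zero when $O\le s$.

Let $n_x(t)$ be the mass admitted during $(t-x,t]$, for $x>0$. Its mean is $x$. By Cauchy–Schwarz,

$$
x^2\le\langle n_x^2\rangle=\frac1m\sum_{i=1}^m\sum_{j\in\mathbb Z}a_ia_j\big(x-|t_i-t_j|\big)_+\le x\big(2W(x)-1\big). \tag{8}
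$$

In particular, $W(x)\ge(x+1)/2$.

### B.3 The Sharp Bound

Assume $\ell\ge12c$. We find $T$ with $(c+T)P(T)\le2C(c+1)$.

**Case 1: $c\le11/24$.** Put $u=\sqrt{c+1/24}\le1/\sqrt2$. Optimizing (6) over $T$ gives

$$
\Omega_{\rm thr}\le C\Big(1+\sqrt{c+c/(2\ell)}\Big)^2\le C(1+u)^2.
$$

This suffices, because $2(c+1)-(1+u)^2=(1-u)^2-1/12>0$.

In the remaining cases $c>11/24$, so $\ell>11/2$.

**Case 2: $W(1)\ge1+1/(2\ell)$.** Here refills overlap enough to pay for memory growth. For every integer $n\ge0$,

$$
W(n)\ge1+\frac n{2\ell}.
$$

We already have this for $n=0,1$. For $n\ge2$ it follows from (8) and $\ell\ge2$.

On $\{O>s\}$, take $n=\lfloor O-s\rfloor$, which is almost surely less than $O-s$. Then (7) gives

$$
C\ge(\ell+s)\,\mathbb E\left[\Big(1+\frac n{2\ell}\Big)\mathbf 1\{O>s\}\right]\ge K(s)+\frac12\sum_{j\ge1}S(s+j).
$$

The first inequality in (6) now yields $P(1)\le C+I\le2C$. Take $T=1$.

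**Case 3: $W(1)<1+1/(2\ell)$.** Here admission is nearly even. By (8), $n_1$ has variance less than $1/\ell$. Cauchy–Schwarz applied to $n_1-1$ shows that, for every integer $j\ge1$,

$$
\int(1-|x-j|)_+\,dW(x)=\langle n_1(\cdot)\,n_1(\cdot-j)\rangle\ge1-\frac1\ell. \tag{9}
$$

Fix $s\ge0$. Put $q=\lfloor(O-s)_+/2\rfloor$ and $Q=\mathbb E[q(\ell+s+q)]$. Linear interpolation reproduces affine functions, so for $q\ge1$,

$$
\sum_{j=1}^{2q-1}(\ell+s+j)(1-|x-j|)_+\le(\ell+s+x)\mathbf 1\{0<x<2q\}.
$$

The coefficients on the left sum to $(2q-1)(\ell+s+q)\ge q(\ell+s+q)$. Combining (7), (9) and the atom at zero gives

$$
C\ge K(s)+(1-1/\ell)Q.
$$

We also have

$$
C\ge I\ge\mathbb E\int_s^{s+2q}(\ell+t)\,dt=2Q
$$

and

$$
\sum_{j\ge1}K(s+2j)=\mathbb E[q(\ell+s+q+1)]\le(1+1/\ell)Q.
$$

Together these give $\sum_{j\ge0}K(s+2j)\le C+2Q/\ell\le C(1+1/\ell)$. Hence $P(2)\le C(1+1/\ell)$.

Finally, $c(\ell-1)>\frac{11}{24}\cdot\frac92>2$, which implies $(c+2)(1+1/\ell)<2(c+1)$. Take $T=2$.

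In every case $\Omega_{\rm thr}$ is at most twice the overhead of the given schedule. ∎

## C Proof of Proposition 3.2: Bursts Beat Every Threshold

### C.1 The Workload

For a large integer $r$, put $\tau=\ell/r$ and

$$
G(t)=\frac{\ell\,\min\{1,(r-t/c)_+\}}{r\,(t+\ell\sqrt r)},\qquad S(t)=\max\{1-t/\tau,\ G(t)\}.
$$

This distribution is supported on $[0,rc]$, where its density lies between two positive constants. Lemma A.2 gives the convergence claim.

Since $\tau\le\ell$ and $G\le r^{-3/2}$, the footprint satisfies

$$
K\le\ell\ \text{ everywhere},\qquad K\le\frac\ell r\ \text{ on }[\tau,\infty),\qquad K\le\frac{2\ell}{r^{3/2}}\ \text{ on }[\tau,\ell]. \tag{10}
$$

On the interval $J=[\ell r^{3/4},(r-1)c]$, we have $K\ge\ell/\big(r(1+r^{-1/4})\big)$.

### C.2 The Burst Schedule

Admit unit mass at times $0,\tau,\dots,(r-1)\tau$, and repeat with period $H=\ell+rc$. All requests finish within their own cycle.

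During $[0,\ell)$, only one refill has age below $\tau$, so (10) gives $X\le\ell(1+2/\sqrt r)$. During $[\ell,H)$, all ages are at least $\tau$, so $X\le\ell$. Therefore

$$
\Omega^*\le\ell\left(1+\frac2{\sqrt r}\right)\left(2c+\frac\ell r\right)\longrightarrow2c\ell.
$$

### C.3 Threshold Rules

For every $T>0$, the interval $J$ contains at least $|J|/T-1$ positive multiples of $T$. Take $s=0$ in the definition of $P$. Since $|J|/r\to c$,

$$
P(T)\ge\ell+\frac{\ell\,(|J|/T-1)}{r(1+r^{-1/4})}\ge(1-o(1))\,\ell\left(1+\frac cT\right),
$$

uniformly in $T$. Hence

$$
(c+T)P(T)\ge(1-o(1))\,\frac{\ell(c+T)^2}{T}\ge(4-o(1))\,c\ell. \tag{11}
$$

### C.4 The Two-Step Choice

At fixed $N$, throughput is maximized by a period $T_r$ that minimizes $(c+T)/\theta(T)$. Since $1\le1/\theta(T)\le1+\mu_O/T$,

$$
c+T_r\le\min_T\,(c+T)(1+\mu_O/T)=(\sqrt c+\sqrt{\mu_O})^2.
$$

In our example, $\mu_O\le\tau/2+(\ell/r)\ln(1+c\sqrt r/\ell)\to0$. Thus $T_r\to0$, and the middle expression in (11) tends to infinity. ∎

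## D Proof of Theorem 3.3: Optimality under Constant Hazard

We show that, up to a telescoping term, a gap of length $g$ yields no more completions than it does in the best equal-size schedule of period $g$.

### D.1 The Periodic Peak

Choose units with $\mu_O=1$. Put

$$
\theta(g)=1-e^{-g},\qquad b(g)=\frac g{e^g-1},\qquad y(g)=\ell+b(g).
$$

Summing geometric series gives $\sum_{j\ge0}K(s+jg)=e^{-s}(y(g)+s)/\theta(g)$. Thus

$$
P(g)=\psi(y(g))/\theta(g).
$$

This proves the formulas for $\Omega_{\rm thr}$ and $N$. It remains to prove $\Omega^*\ge\Omega_{\rm thr}$.

We use two elementary facts.

**(F1)** We have $0<b<1$ and $-1/2\le b'\le0$. The lower bound on $b'$ holds because $b(g)+g/2=(g/2)\coth(g/2)$ is increasing.

**(F2)** If $y(g)\ge1$, then $\theta(g)y(g)\le2\ell$. The conclusion is equivalent to $\ell\ge g/(e^g+1)$. This follows from $\ell\ge1-b(g)$ and $b(g)+g/(e^g+1)=g/\sinh g\le1$.

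### D.2 A Potential Inequality

Normalize the capacity to one. Just after a refill, let $n$ be the active mass and $Z$ the number of generated tokens it holds. After $g$ steps, mass $\theta(g)n$ has completed and $Z$ has become $Z'=(Z+ng)e^{-g}$.

Later admissions only add memory, so feasibility requires

$$
\max_{s\ge0}\big(Z+n(\ell+s)\big)e^{-s}=n\,\psi(\ell+Z/n)\le1. \tag{12}
$$

In particular, $Z,Z'\in[0,1]$. Define

$$
U(Z)=\int_Z^1\min\{1,(1-z)/\ell\}\,dz.
$$

Then $-1\le U'\le0$, and $U'$ is Lipschitz with constant $1/\ell$.

**Lemma D.1.** *Under (12), for every $g>0$,*

$$
\theta(g)n+U(Z')-U(Z)\le1/P(g).
$$

*Proof.* Write $\theta=\theta(g)$, $y=y(g)$ and $\chi=1/\psi$. The function $\chi$ is convex and continuously differentiable.

The derivative of the left side with respect to $n$ is at least $\theta-ge^{-g}=\theta(1-b(g))>0$. We may therefore increase $n$ until (12) is tight. With $x=\ell+Z/n$, we then have

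$$
n=\chi(x),\qquad \Delta:=Z'-Z=\theta\chi(x)(y-x).
$$

Let $\Lambda$ be the left side of the lemma divided by $\theta$. We must show $\Lambda\le\chi(y)$.

**Case 1: $y\le\min\{x,1\}$.** Here $\Delta\le0$, so $U(Z')-U(Z)\le-\Delta$. Thus $\Lambda\le\chi(x)(1+x-y)$. Taking $s=1-y$ in the definition of $\psi(x)$ shows that this is at most $e^{1-y}=\chi(y)$.

**Case 2: $x,y\ge1$.** Here $Z=1-\ell/x$ and $U'(Z)=-1/x$. Put $d=y-x$. The Lipschitz bound on $U'$ and (F2) give

$$
\Lambda\le\frac1x-\frac d{x^2}+\frac{\theta d^2}{2\ell x^2}\le\frac1x-\frac d{x^2}+\frac{d^2}{x^2y}=\frac1y.
$$

**Case 3: $x<1$ and $y>x$.** Put $\sigma=1-x$ and $h=g-\sigma$. The function $F(u)=(1-\ell+u)e^{-u}$ increases for $u\le0$. We have $Z=F(-\sigma)\le1-\ell$ and $Z'=F(h)$.

Let $\xi=(Z'-1+\ell)_+$. Then $U(Z')-U(Z)=-\Delta+\xi^2/(2\ell)$. Since $\chi'(x)=-\chi(x)$, Taylor's formula gives

$$
\Lambda=\chi(y)-E+\frac{\xi^2}{2\ell\theta},\qquad E=\int_x^y(y-v)\chi''(v)\,dv\ge0.
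$$

If $\xi=0$, we are done. Otherwise $0<h<g$ and $\xi=\theta(h)(y(h)-1)$, so $y(h)>1$. By $\theta(h)\le\theta$ and (F2),

$$
\frac{\xi^2}{2\ell\theta}\le\varphi(y(h)),\qquad\text{where }\varphi(v)=\frac{(v-1)^2}{v}.
$$

By (F1), $y\le y(h)\le y+\sigma/2$. Also $\chi''\ge1$ below $1$, and $\chi''(v)=2/v^3$ above $1$.

If $y\le1$, then $y(h)-1\le(y-x)/2$. Hence $\varphi(y(h))\le(y-x)^2/4\le E$.

If $y>1$, splitting the integral at $1$ gives

$$
E\ge\varphi(y)+\sigma(y-1)+\sigma^2/2.
$$

Since $0\le\varphi'(v)\le2(v-1)$ for $v\ge1$,

$$
\varphi(y(h))\le\varphi(y)+\sigma(y-1)+\sigma^2/4\le E.
$$

Thus $\Lambda\le\chi(y)$ in both subcases. ∎

### D.3 Summation over a Cycle

Take a cyclic schedule with peak one and gaps $g_1,\dots,g_m$. Over a cycle, completions equal admissions and the potential terms cancel. By Lemma D.1 and (3),

$$
A\le\sum_{i=1}^m\frac1{P(g_i)}\le\sum_{i=1}^m\frac{c+g_i}{\Omega_{\rm thr}}=\frac{cm+H}{\Omega_{\rm thr}}.
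$$

Its overhead is therefore at least $\Omega_{\rm thr}$. ∎

## E Proof of Theorem 3.4: Square-Root Law

Let $f$ be the density of $O$. Write $K'(t)=S(t)-(\ell+t)f(t)$ for $t>0$, and $K'(t)=0$ for $t<0$. This function is integrable, with $\int K'=-\ell$.

### E.1 Threshold Rules

For $0\le s<T$, Euler summation gives

$$
\sum_{j\ge0}K(s+jT)=\frac IT+\ell\left(\frac12-\frac sT\right)+\int_0^\infty K'(t)\left(\left\{\frac{t-s}T\right\}-\frac12\right)dt,
$$

where braces denote the fractional part. As $T\to0$, the integral tends to zero uniformly in $s$. This is clear when $K'$ is replaced by a step function, and follows in general by approximation in $L^1$.

Thus $P(T)=I/T+\ell/2+o(1)$. For $T$ of order $\sqrt c$,

$$
(c+T)P(T)=I+\frac{cI}T+\frac{\ell T}2+o(\sqrt c). \tag{13}
$$

Taking $T=\sqrt{2cI/\ell}$ proves the upper bound.

### E.2 Arbitrary Schedules

We use Wiener's theorem (1932): *if $K\in L^1(\mathbb R)$ and $\widehat K$ has no real zero, then finite linear combinations of translates of $K$ are dense in $L^1(\mathbb R)$.*

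Fix $0<\varepsilon<\ell/3$. Choose finitely many real numbers $\phi_q,u_q$ with

$$
\Big\|-K'-\sum_q\phi_qK(\cdot-u_q)\Big\|_1\le\varepsilon,
$$

and put $B=\sum_q|\phi_q|$.

Consider a cyclic schedule with peak one, admission rate $\lambda=A/H$ and mean gap $\bar g=H/m$. Its overhead is $\Omega=(1+c/\bar g)/\lambda$. We may assume $\Omega\le I+2\sqrt{2c\ell I}$.

Let $Y=1-X\ge0$ be the free memory, and put $\delta=\langle Y\rangle=1-\lambda I$. Then

$$
\delta/\lambda\le\Omega-I\le2\sqrt{2c\ell I}.
$$

**Memory is released at a nearly constant rate.** Between refills, $Y$ has derivative $v(t)=-\sum_ia_iK'(t-t_i)$, whose mean is $\lambda\ell$. The approximation above gives

$$
\Big\langle\Big|v-\sum_q\phi_qX(\cdot-u_q)\Big|\Big\rangle\le\varepsilon\lambda.
$$

Replacing each translate of $X$ by $1$ adds at most $B\delta$. The mean distance of $v$ from its own mean is at most twice its mean distance from any constant. Hence, for all small $c$ and uniformly over these schedules,

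$$
\langle|v-\lambda\ell|\rangle\le2\varepsilon\lambda+2B\delta\le3\varepsilon\lambda.
$$

**Each gap wastes memory.** Let $g_i=t_{i+1}-t_i$, and let $e_i$ be the integral of $|v-\lambda\ell|$ over this gap. For $0\le u<g_i$, we have $Y(t_i+u)\ge(\lambda\ell u-e_i)_+$. Integrating and applying Cauchy–Schwarz gives

$$
H\delta\ge\sum_{i=1}^m\frac{(\lambda\ell g_i-e_i)_+^2}{2\lambda\ell}\ge\frac{\lambda H^2(\ell-3\varepsilon)^2}{2\ell m}.
$$

With $\ell_\varepsilon=(\ell-3\varepsilon)^2/\ell$, it follows that $1/\lambda=I+\delta/\lambda\ge I+\ell_\varepsilon\bar g/2$. Therefore

$$
\Omega\ge I+\frac{cI}{\bar g}+\frac{\ell_\varepsilon\bar g}2\ge I+\sqrt{2c\ell_\varepsilon I}. \tag{14}
$$

Letting $c\to0$ and then $\varepsilon\to0$ proves the lower bound.

**The optimal threshold.** Apply the first inequality of (14) to an optimal period $T^*$. Together with the upper bound, it forces $T^*\sim\sqrt{2cI/\ell}$. Since $\mu_O/T\le1/\theta(T)\le1+\mu_O/T$, we get $\theta^*\sim T^*/\mu_O$, which is (5). ∎

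### E.3 Proof of Corollary 3.5

Put $z=p_0+i\omega$ and $M_j=\int_0^\infty t^je^{-zt-\eta t^2/2}dt$, so that $\widehat K(\omega)=\ell M_0+M_1$. For $\eta=0$, this equals $(\ell z+1)/z^2\ne0$.

For $\eta>0$, let $V$ be a centered normal variable with variance $\eta$. Then $M_0=\mathbb E(z+iV)^{-1}$, and

$$
\operatorname{Re}M_0=p_0\,\mathbb E|z+iV|^{-2}\ge p_0|M_0|^2.
$$

The real part is positive, so $M_0\neq0$ and $\operatorname{Re}(1/M_0)\ge p_0$. Integration gives $zM_0+\eta M_1=1$, and hence $\operatorname{Re}(M_1/M_0)\ge0$. Thus $\operatorname{Re}(\widehat K/M_0)\ge\ell>0$, and $\widehat K$ has no real zero.

Finally, expanding $S(t)=e^{-p_0t-\eta t^2/2}$ in $\eta$ gives

$$
\mu_O=\frac1{p_0}-\frac\eta{p_0^3}+O(\eta^2),\qquad \frac12\mathbb EO^2=\frac1{p_0^2}-\frac{3\eta}{p_0^4}+O(\eta^2).
$$

Substitution in (5) gives the stated limit. ∎
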